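\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{{\rm I}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{The smoothed complexity of the semi-smooth Newton method for sign-definite piecewise linear systems with application to bound constrained quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The semi-smooth Newton method for $x^++Tx=b$ terminates when the inverses of its Jacobians have rows of definite sign, but it may take $n$ steps. We show that such slow runs do not survive random perturbation. These systems reduce to complementarity problems with an $M$-matrix. For every diagonally dominant $M$-matrix, and lower bounds perturbed by Laplace noise of relative size $\sigma$, the unmodified method finds the exact solution in $O(\log n+1/\sigma)$ expected steps. The bound does not involve the matrix, holds for all starting points simultaneously, and is optimal for $\sigma\ge 1/n$. For symmetric matrices, that is, for quadratic programs, it improves to $\sigma^{-1/2}$ times a polylogarithm of $n$, $1/\sigma$ and the condition number. The exponent $1/2$ is optimal too. Similar upper bounds hold for Gaussian noise and for test problems built from a random solution.
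\end{abstract}

\section{Introduction}
Given $T\in\R^{n\times n}$ and $b\in\R^n$, we are concerned with the piecewise linear system
\begin{equation}\label{eq:pw}
x^++Tx=b
\end{equation}
and with the semi-smooth Newton iteration of Brugnano and Casulli \cite{BC},
\begin{equation}\label{eq:npw}
[P(x^k)+T]x^{k+1}=b,\qquad k=0,1,\dots
\end{equation}
Here $P(x)$ is the diagonal matrix whose $j$-th diagonal entry is $1$ if $x_j>0$ and $0$ otherwise. Barrios, Bello Cruz, Ferreira and N\'emeth \cite{BBFN} proved linear convergence when $\|T^{-1}\|_2<1/2$, and finite termination when the rows of $[P(x)+T]^{-1}$ have definite sign. They also studied
\begin{equation}\label{eq:q}
[Q-\I]x^++x=-\tilde b,
\end{equation}
which for symmetric positive definite $Q$ expresses that $x^+$ minimizes $\frac12v^\top Qv+\tilde b^\top v$ over $v\ge0$. The iteration then reads
\begin{equation}\label{eq:nq}
\big([Q-\I]P(x^k)+\I\big)x^{k+1}=-\tilde b,\qquad k=0,1,\dots
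\end{equation}
In their tests, built from a randomly drawn solution, the number of steps was small and hardly depended on the dimension or on the starting point, even far outside their norm condition.

Positive definiteness alone cannot guarantee this behavior, since the method may fail to converge \cite{ABH}. The sign condition does not guarantee it either. As we show, it amounts to \eqref{eq:q} with an $M$-matrix $Q$. In that case \eqref{eq:nq} is the primal-dual active set method for obstacle problems \cite{HIK}, and also Howard's policy iteration for optimal stopping. It stops within about $n$ steps \cite{Ch,BMZ}, and linearly many steps can be needed \cite{RW}. On discretized obstacle problems the contact set recedes by one layer of nodes per step \cite{PH}.

Our purpose is to determine how many steps the method takes in this class when the matrix is arbitrary and the remaining data are slightly random, in the spirit of smoothed analysis \cite{ST}. Let $Q$ be a diagonally dominant $M$-matrix. If the solution is drawn at random as in \cite{BBFN}, then $O(\log n)$ steps suffice (Theorem~\ref{th:planted}). Next take any instance whose solution satisfies $\|x^+\|_\infty\le1$, and replace the constraint $v\ge0$ by $v\ge g$, where $g$ is Laplace noise of scale $\sigma\le1$. The largest possible expected number of steps is
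\[
\Theta\big(\log n+\min\{n,1/\sigma\}\big)
\]
(Theorems~\ref{th:main} and~\ref{th:lower}, Corollary~\ref{cor}). If $Q$ is symmetric with condition number $\kappa$, the expected number is also
\[
O\big(\sigma^{-1/2}\log^{7/2}(n\kappa/\sigma)\big)
\]
(Theorem~\ref{th:sym}, Corollary~\ref{cor}). These bounds concern exact termination of the unmodified iteration, and the starting point may be chosen after the noise has been seen.

For general Markov decision processes, Howard's method has superpolynomial smoothed complexity \cite{CY}. Polynomial smoothed bounds are known for variants of policy iteration on deterministic games \cite{ACL,LS}. Quadratic programs with an $M$-matrix can be solved quickly by other algorithms \cite{CPW,V}, which give no information about \eqref{eq:nq}. We know of no earlier smoothed bound for \eqref{eq:nq} that is sublinear in $n$ and uniform in the matrix.

The closest probabilistic result is the smoothed analysis of left-to-right maxima \cite{DM}, which is related to the case where the graph of $Q$ is a directed path; see Section~\ref{sec:lower}. Our assumption on the noise is a one-sided form of the log-Lipschitz condition of \cite{DH}. Bounding a parallel process by counting chains of dependence is familiar from randomized greedy algorithms \cite{FN}.

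Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:pw} contains the main estimate and treats random solutions. Section~\ref{sec:qp} deals with perturbed bounds, Section~\ref{sec:lower} with lower bounds, and Section~\ref{sec:con} with what remains open.

\subsection{Notations and preliminaries}\label{sec:pre}
Throughout, $n\ge2$, inequalities between vectors or matrices are entrywise, $\one$ is the vector of ones, and $C$ denotes an absolute constant. An \emph{$M$-matrix} is a nonsingular matrix $Q$, not necessarily symmetric, with nonpositive off-diagonal entries and $Q^{-1}\ge0$. It is \emph{dominant} if $Q\one\ge0$, and \emph{normalized} if, in addition, its largest diagonal entry is $1$. We put $\kappa:=\|Q\|_\infty\|Q^{-1}\|_\infty$. For normalized $Q$, the matrix
\[
G:=\I-Q
\]
satisfies $G\ge0$ and $G\one\le\one$, and its spectral radius is less than $1$.

For the sequence \eqref{eq:nq}, let $A_k:=\{j:x^k_j>0\}$ and $u^k:=P(x^k)x^{k+1}$. Then $u^k$ vanishes off $A_k$, the vector $Qu^k+\tilde b$ vanishes on $A_k$, and $x^{k+1}=u^k-(Qu^k+\tilde b)$. Hence, for positive diagonal matrices $W$ and $W'$, the substitution
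\begin{equation}\label{eq:scale}
(Q,\tilde b)\mapsto(W'QW,\,W'\tilde b)
\end{equation}
replaces $u^k$ by $W^{-1}u^k$ and changes no $A_k$. Any $M$-matrix can be normalized in this way, using $W=\diag(Q^{-1}\one)$. For a dominant one, a scalar factor suffices. The following lemma is well known \cite{BMZ,HIK}.

\begin{lemma}\label{l:mon}
Let $Q$ be normalized. Then \eqref{eq:q} has a unique solution $x^*$. From any starting point, $x^1\le x^2\le\dots\le x^*$ and $P(x^k)=P(x^*)$ for some $k\le n+1$.
\end{lemma}
\begin{proof}
Write $P_k=P(x^k)$. Then $(\I-GP_k)^{-1}\ge0$ and $(\I-GP_k)x^{k+1}=-\tilde b$. Since $P_ky\le y^+$ for all $y$ and $k$, we have $(\I-GP_k)x^k\le-\tilde b$ for $k\ge1$, and $(\I-GP_k)y\ge-\tilde b$ for every solution $y$. This gives the inequalities. The sets $A_1\subseteq A_2\subseteq\cdots$ satisfy $A_k=A_{k+1}$ for some $k\le n+1$, and then $x^{k+1}$ is a solution. Starting at a solution shows that it lies below every other solution, which proves uniqueness.
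\end{proof}

We write
\[
a:=(x^*)^+,\qquad U:=\{j:a_j>0\},\qquad N(x^0):=\min\{k:P(x^k)=P(x^*)\},\qquad N^*:=\max_{x^0}N(x^0).
\]
The exact solution is obtained after at most $N(x^0)+1$ linear systems. The last two symbols are used for \eqref{eq:npw} as well.

For normalized $Q$, let $(X_t)$ be the Markov chain that moves from $i$ to $j$ with probability $G_{ij}$, and to an absorbing state $\partial$ with the remaining probability. It reaches $\partial$ in finite expected time. Vectors are regarded as functions of the state, equal to $0$ at $\partial$. The symbols $\mathbf P,\mathbf E$ refer to the chain, while $\mathbb P,\mathbb E$ refer to the random data.

\section{The number of Newton steps for a piecewise linear system}\label{sec:pw}
We first identify the class covered by the finite termination theorem of \cite{BBFN}. Call $T$ \emph{sign-definite} if there is a diagonal matrix $\Sigma$ with diagonal entries $\pm1$ such that $P(x)+T$ is nonsingular and $\Sigma[P(x)+T]^{-1}\ge0$ for all $x$. The signs are thus independent of $x$, as the proof in \cite{BBFN} requires. (Otherwise uniqueness can fail: the scalar equation $x^+-x/2=1$ has the solutions $\pm2$.)

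\begin{proposition}\label{pr:form}
Let $T$ be sign-definite, $P_+:=(\I+\Sigma)/2$ and $B:=\Sigma[P_++T]^{-1}$. Then $Q:=\I-B$ is an $M$-matrix and
\[
Q^{-1}=\I+\Sigma[\I-P_++T]^{-1}.
\]
The substitution $y=-\Sigma x$ turns \eqref{eq:pw} into \eqref{eq:q} with $\tilde b=Bb$. It turns \eqref{eq:npw} into \eqref{eq:nq} whenever $x^k$ has no zero component. If $T$ is a dominant $M$-matrix, then so is $Q$.
\end{proposition}
\begin{proof}
We have $x^+=P_+x+y^+$, so multiplying \eqref{eq:pw} by $-B$ gives $y-By^+=-Bb$. Every diagonal $0$--$1$ matrix has the form $P=P_+-P'\Sigma$ with $P'$ of the same type, and
\[
B[P+T]=(\I-BP')\Sigma .
\]
If $P=P(x)$ and $x$ has no zero component, then $P'=P(y)$. This identifies the two iterations. Taking $P'=\I$ shows that $Q$ is nonsingular and $Q^{-1}B=\Sigma[\I-P_++T]^{-1}\ge0$. Since $Q^{-1}=\I+Q^{-1}B$ and $B\ge0$, $Q$ is an $M$-matrix. If $T$ is a dominant $M$-matrix, then $\Sigma=\I$, and $(\I+T)\one\ge\one$ gives $B\one\le\one$.
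\end{proof}

The next lemma underlies all our upper bounds. It converts a long Newton run into a submartingale that stays below $a$ and meets it at distinct states, one for each step.

\begin{lemma}\label{l:sub}
Let $Q$ be normalized, $k,m\ge1$ and $j\in U\setminus A_{k+m}$. Put $D_l:=A_{l+1}\setminus A_l$. Start the chain at $j$ and define the \emph{touch times}
\[
\tau_0:=0,\qquad \tau_i:=\inf\{t>\tau_{i-1}:X_t\in D_{k+m-i}\},\qquad i=1,\dots,m,
\]
which may be infinite. The sets $\{j\},D_{k+m-1},\dots,D_k$ are disjoint subsets of $U\setminus A_k$. Moreover, there is a bounded submartingale $(Y_t)$, stopped at $\tau_m$, such that $0\le Y_t\le a(X_t)$ for $t\le\tau_m$, and $Y_t=a(X_t)$ at every finite touch time.
\end{lemma}
\begin{proof}
The assertion on the sets follows from Lemma~\ref{l:mon}. For $l\ge1$ let $e^l:=a-u^l$. By the same lemma $0\le e^l\le a$, and $e^l=a$ off $A_l$. Subtracting \eqref{eq:nq} from \eqref{eq:q} gives $Ge^l=x^*-x^{l+1}$. The right side equals $e^l$ on $A_l$ and is at least $a=e^l$ on $U\setminus A_{l+1}$. Off $U$ we have $Ge^l\ge0=e^l$. Therefore
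\begin{equation}\label{eq:subh}
Ge^l\ge e^l\quad\text{off }D_l .
\end{equation}
Set $Y_t:=e^{k+m-i}(X_t)$ for $\tau_{i-1}\le t\le\tau_i$. At a touch time each applicable formula gives $a(X_t)$, because $X_{\tau_i}\notin A_{k+m-i}$ and the sets $A_l$ increase. For $\tau_{i-1}\le t<\tau_i$ the chain is not in $D_{k+m-i}$, so \eqref{eq:subh} is the submartingale inequality.
\end{proof}

We now show that a random vector $a$ rarely admits such a submartingale. Let $\psi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing with $\psi(0)=0$, and put $z_j:=\psi(a_j)$. The \emph{level} of $j\in U$ is the integer $\ell(j)$ with $2^{\ell(j)-1}<z_j\le2^{\ell(j)}$.

\begin{proposition}\label{pr:core}
Let $Q$ be normalized and $\tilde b$ random. Suppose that $U$ is nonrandom and that the $z_j$, $j\in U$, are independent, with nonincreasing densities on $(0,\infty)$. Let $\mathcal L$ be a fixed set of $H$ consecutive integers. Then, for every integer $m\ge1$,
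\[
\mathbb P\big(\ell(j)\in\mathcal L\text{ for all }j\in U,\ \ N^*>m+1\big)\le n\exp(8H-m/25).
\]
\end{proposition}
\begin{proof}
Independently of the data and of each other, draw one trajectory of the chain from each $j\in U$. Let $\Lambda_j$ list the states of $U\setminus\{j\}$ visited by that trajectory, in order of first visit. The \emph{run} of $j$ is the longest initial segment of $\Lambda_j$ in which all levels are at least $\ell(j)-1$. Let $c(j)$ be the number of states of level $\ell(j)-1$ or $\ell(j)$ in this run.

A \emph{ladder} is a sequence $j_1,\dots,j_r$ in $U$, with strictly increasing levels in $\mathcal L$, such that $j_{i+1}$ belongs to the run of $j_i$ for $i<r$ and
\[
c(j_1)+\dots+c(j_r)\ge m-H .
\]
We bound the probability that a ladder exists from below for fixed data, and from above for fixed lists.

\emph{Step 1. For data in the event of the statement, a ladder exists with probability at least $4^{-H}$.}
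Choose $x^0$ with $N(x^0)>m+1$ and $j\in U\setminus A_{m+1}$, and apply Lemma~\ref{l:sub} with $k=1$. By convexity, $\psi(Y_t)$ is a submartingale. Divide time into stages, the first beginning at $0$. A stage that begins at a touch time $s$, in state $i$, ends at the first $t>s$ at which one of the following occurs, in this order of priority:
\begin{itemize}
\item $z(X_t)\le2^{\ell(i)-2}$, and the procedure \emph{fails};
\item $t=\tau_m$, and the procedure \emph{succeeds};
\item $t$ is a touch time with $\ell(X_t)>\ell(i)$, and a new stage begins.
\end{itemize}
Each stage ends, because $z(\partial)=0$, and there are at most $H$ stages. Optional stopping gives
\[
\mathbf E\big[z(X_t);\text{ the stage does not fail}\mid X_0,\dots,X_s\big]\ge z_i-2^{\ell(i)-2}\ge z_i/2 .
\]
Iterating, we get $\mathbf E[z(X_{\tau_m});\text{ success}]\ge2^{-H}z_j$. As every value of $z$ is at most $2^Hz_j$, success has probability at least $4^{-H}$.

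Different stages begin in different states. By the strong Markov property we may therefore generate the stage that begins in $i$ from the trajectory drawn for $i$. If the stage does not fail, all other states that it visits belong to the run of $i$. The touches strictly inside it occur at distinct states, other than $i$, of level at most $\ell(i)$. So there are at most $c(i)$ of them. After a success with $r\le H$ stages, exactly $m-r$ touches lie strictly inside stages. Hence the initial states of the stages form a ladder.

\emph{Step 2. For fixed lists, a ladder exists with probability at most $n\,570^He^{-m/25}$.}
Put $p_j(\ell):=\mathbb P(\ell(j)=\ell)$. Since the densities are nonincreasing,
\begin{equation}\label{eq:dbl}
p_j(\ell+s)\le2^sp_j(\ell),\qquad s=0,1,\dots
\end{equation}
To a ladder attach its levels $\ell_1<\dots<\ell_r$ and integers $q_1,\dots,q_r\ge0$, defined as follows. Give each $j$ in $\Lambda_{j_i}$ the weight $p_j(\ell_i-2)$, and let $q_i$ be the integer part of the total weight of the run of $j_i$. Let $I_i^-$ be the shortest initial segment of $\Lambda_{j_i}$ of weight at least $q_i$, and $I_i^+$ the longest of weight less than $q_i+1$. These segments are determined by $(j_i,\ell_i,q_i)$, and the run lies between them. In particular $j_{i+1}\in I_i^+$. Furthermore:
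\begin{itemize}
\item[(a)] $\ell(j_i)=\ell_i$ for each $i$;
\item[(b)] for each $i$, no state of $I_i^-$ has level $\ell_i-2$;
\item[(c)] at least $(m-H)/2-r$ states outside $\{j_1,\dots,j_r\}$ are \emph{counted}, meaning that for some $i$ they lie in $I_i^+$ and have level $\ell_i-1$ or $\ell_i$.
\end{itemize}
Item (c) holds because a state contributes to at most two of the numbers $c(j_i)$.

Now fix all $j_i,\ell_i,q_i$, with the $j_i$ distinct. Let $\alpha_j$ be the probability that $j$ violates (b), and $\beta_j$ the probability that it is counted. Since the $\ell_i$ are distinct,
$\alpha_j=\sum_{i:\,j\in I_i^-}p_j(\ell_i-2)\le1$.
Summing over $j\notin\{j_1,\dots,j_r\}$ and using \eqref{eq:dbl}, we obtain
\[
\sum_j\alpha_j\ge\sum_iq_i-r,\qquad \sum_j\beta_j\le6\sum_i(q_i+1).
\]
Let $\theta:=13/12$. By independence, and Markov's inequality applied to $\theta$ raised to the number of counted states, (a)--(c) hold together with probability at most
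\[
\theta^{r-(m-H)/2}\prod_ip_{j_i}(\ell_i)\prod_j\Big(1-\alpha_j+\frac{\beta_j}{12}\Big)
\le\theta^{-(m-H)/2}\,(\theta e^{3/2})^r\prod_ip_{j_i}(\ell_i)e^{-q_i/2}.
\]
Sum over $q_r,j_r,q_{r-1},\dots,q_1,j_1$, in this order, using
\[
\sum_{j\in I_i^+}p_j(\ell_{i+1})\le2^{\ell_{i+1}-\ell_i+2}(q_i+1),\qquad \sum_{q\ge0}(q+1)e^{-q/2}<7 .
\]
The last product over $i$ sums to at most $n\,28^r2^H$. There are at most $2^H$ sequences of levels, and $r\le H$. The total is thus at most
\[
n\big(112\,\theta^{3/2}e^{3/2}\big)^H\theta^{-m/2}\le n\,570^He^{-m/25}.
\]

By Fubini's theorem and the two steps, the probability in the statement is at most $n\,2280^He^{-m/25}$. Finally, $2280<e^8$.
\end{proof}

The first consequence concerns test problems built from a random solution.

\begin{theorem}\label{th:planted}
Let $|x_1^*|,\dots,|x_n^*|$ be independent and uniform on $[0,1]$, with arbitrary signs independent of these moduli. Let $0<\eta\le1/2$. In each of the following cases,
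\[
\mathbb P\big(N^*>C\ln(n\omega/\eta)\big)\le\eta .
\]
\begin{itemize}
\item[(i)] $Q$ is an $M$-matrix, $\tilde b$ is computed from \eqref{eq:q}, and $\omega=\kappa$.
\item[(ii)] $T$ is sign-definite, $b$ is computed from \eqref{eq:pw}, and $\omega=1+\max_x\|[P(x)+T]^{-1}\|_\infty$.
\end{itemize}
If $Q$, respectively $T$, is a dominant $M$-matrix, one may take $\omega=1$.
\end{theorem}
\begin{proof}
In case (ii), $b$ has a density. So almost surely none of the finitely many vectors $[P(x)+T]^{-1}b$ has a zero component. As $x^0$ matters only through $P(x^0)$, Proposition~\ref{pr:form} reduces this case to \eqref{eq:q}.

In all cases there is $w$ with $Qw\ge0$ and $\one\le w\le\omega\one$. Take $w=\|Q\|_\infty Q^{-1}\one$ in (i), $w=Q^{-1}\one$ in (ii), and $w=\one$ in the dominant case. Normalize $Q$ by \eqref{eq:scale} with $W=\diag(w)$, condition on the signs, and let $\psi(t)=t$. Each $z_j$, $j\in U$, is then uniform on $[0,1/w_j]$. With $H=\lceil\log_2(2n\omega/\eta)\rceil$, all of them lie in $(2^{-H},1]$ except with probability $\eta/2$. Apply Proposition~\ref{pr:core} with $m=\lceil25(8H+\ln(2n/\eta))\rceil$.
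\end{proof}

\section{Application to quadratic programming}\label{sec:qp}
In this section $Q$ is a dominant $M$-matrix, normalized without loss of generality, and $\tilde b$ is arbitrary. For a random vector $g$ consider the problem
\begin{equation}\label{eq:lcp}
v\ge g,\qquad Qv+\tilde b\ge0,\qquad\langle v-g,\,Qv+\tilde b\rangle=0 .
\end{equation}
For symmetric $Q$ these are the optimality conditions for minimizing $\frac12v^\top Qv+\tilde b^\top v$ subject to $v\ge g$. We apply \eqref{eq:nq} with $\tilde b+Qg$ in place of $\tilde b$, and $a$, $U$, $N^*$ refer to that equation. The solution of \eqref{eq:lcp} is $v^*=g+a$.

For $h\in\R^n$ and $\mu\ge0$, let $V(h,\mu)$ be the fixed point of
\[
\Phi(v):=\max\{h,\;Gv-\tilde b-\mu\one\}.
\]
The map $\Phi$ preserves order and $|\Phi(v)-\Phi(v')|\le G|v-v'|$, so the fixed point is unique and attracts all iterates. By induction along the iterates, $V$ is nondecreasing in $h$, nonincreasing in $\mu$, and $1$-Lipschitz in $h$ for $\|\cdot\|_\infty$. Since $v^*=V(g,0)$,
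\begin{equation}\label{eq:lip}
\|v^*-V(0,0)\|_\infty\le\|g\|_\infty .
\end{equation}

Call $g$ \emph{$\sigma$-regular} if its components are independent, with densities $f_j$ such that $e^{t/\sigma}f_j(t)$ is nondecreasing. The Laplace density $e^{-|t|/\sigma}/(2\sigma)$ is an example. Integrating $f_j(t+s)\ge e^{-s/\sigma}f_j(t)$, $s\ge0$, gives
\begin{equation}\label{eq:reg}
f_j\le1/\sigma,\qquad \mathbb P(g_j\ge t+\sigma)\ge e^{-1}\,\mathbb P(g_j\ge t).
\end{equation}
Fix $R\ge\sigma$ and $0<\eta\le1/2$, and let $\mathcal B_R$ be the event $\{\|g\|_\infty\le R,\ \|v^*\|_\infty\le R\}$.

\begin{lemma}\label{l:ind}
Let $g$ be $\sigma$-regular.
\begin{itemize}
\item[(i)] Given $U$ and $(g_j)_{j\notin U}$, the variables $e^{a_j/\sigma}-1$, $j\in U$, are independent and have nonincreasing densities on $(0,\infty)$.
\item[(ii)] With probability at least $1-\eta/2$, we have $a_j>\sigma\eta/(2n)$ for all $j\in U$.
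\end{itemize}
\end{lemma}
\begin{proof}
For a fixed index set $F$, let $v^F$ equal $g$ off $F$ and satisfy $(Qv^F+\tilde b)_j=0$ on $F$. It depends only on $(g_j)_{j\notin F}$. We have $U=F$ exactly when $Qv^F+\tilde b\ge0$ and $g_j<v_j^F$ for all $j\in F$. So the $a_j=v_j^F-g_j$ are conditionally independent, with densities proportional to $f_j(v_j^F-t)$ for $t>0$. The density of $e^{a_j/\sigma}-1$ at the point $e^{t/\sigma}-1$ is proportional to $e^{-t/\sigma}f_j(v^F_j-t)$, which is nonincreasing in $t$.

For (ii), fix all components of $g$ except $g_j$. If two values of $g_j$ both give $a_j>0$, then both solutions solve \eqref{eq:lcp} for the smaller value, and hence coincide. Thus $0<a_j\le\delta$ confines $g_j$ to an interval of length $\delta$. Use \eqref{eq:reg} and sum over $j$.
\end{proof}

\begin{theorem}\label{th:main}
For every dominant $M$-matrix $Q$, every $\tilde b$ and every $\sigma$-regular $g$,
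\[
\mathbb P\Big(\mathcal B_R\ \text{ and }\ N^*>C\Big(\frac R\sigma+\ln\frac n\eta\Big)\Big)\le\eta .
\]
\end{theorem}
\begin{proof}
Let $\psi(t)=e^{t/\sigma}-1$. On $\mathcal B_R$ and the event of Lemma~\ref{l:ind}(ii), we have $\eta/(2n)<z_j\le e^{2R/\sigma}$ for $j\in U$. All levels then lie in a fixed set of $H\le3R/\sigma+\log_2(2n/\eta)+2$ consecutive integers. By Lemma~\ref{l:ind}(i), Proposition~\ref{pr:core} applies conditionally on $U$ and $(g_j)_{j\notin U}$. Take $m=\lceil25(8H+\ln(2n/\eta))\rceil$.
\end{proof}

To gain a square root for symmetric $Q$, we measure the progress of the method against the sets
\[
S_\mu:=\{j\in U:\ V(g,\mu)_j=g_j\},\qquad 0<\mu\le2R .
\]
Fix $\mu$ and an integer $K\ge1$, and put $\gamma:=\mu/(8R)$. Let $\hat X$ be the chain $X$ killed on leaving $U$, and also killed independently with probability $\gamma$ at each step. Its transition matrix is $\hat G=(1-\gamma)G_{UU}$, and its lifetime $\xi$ has mean at most $1/\gamma$. Divide its life into \emph{rounds}. A round is complete as soon as $K$ distinct states of $S_\mu$ have been visited in it, and the next round begins at the following time, if the chain is still alive.

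\begin{lemma}\label{l:rounds}
Let $g$ be $\sigma$-regular. On $\mathcal B_R$, except for an event of probability at most $8ne^{-K/9}$, the expected number of rounds begun by $\hat X$ is at most $22R/\sigma$ from every initial state.
\end{lemma}
\begin{proof}
Split $\{1,\dots,n\}$ into $J_1$ and $J_2$ by independent fair coins. For $i=1,2$, let $h^i$ equal $g$ on $J_i$ and $-R$ elsewhere, and put $V^i:=V(h^i,\mu)$. On $\mathcal B_R$,
\begin{equation}\label{eq:order}
-R\one\le V^i\le V(g,\mu)\le v^*\le R\one .
\end{equation}
Define
\[
B_1:=\{j\in J_1:g_j\ge V^2_j+\sigma\},\qquad B_2:=\{j\in J_2:g_j\ge V^1_j+\sigma\}.
\]
Call a trajectory of $X$ \emph{bad} if it visits $K$ distinct states of $S_\mu$ without having visited both $B_1$ and $B_2$ by then.

Fix a trajectory. The set $S_\mu$ is independent of the coins. By Hoeffding's inequality, the probability that the trajectory contains $K$ distinct states of $S_\mu$, with fewer than $K/4$ of the first $K$ in $J_1$, is at most $e^{-K/8}$.

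Call $j\in J_1$ \emph{marked} if $g_j\ge V^2_j$. By \eqref{eq:order}, on $\mathcal B_R$ every state of $S_\mu\cap J_1$ is marked. Condition on the coins, on $(g_j)_{j\in J_2}$, and on the set of marked states. Then $V^2$ is fixed and, by \eqref{eq:reg}, the marked states belong to $B_1$ independently, each with probability at least $1/e$. So the first $\lceil K/4\rceil$ distinct marked states of the trajectory exist and all miss $B_1$ with probability at most $(1-1/e)^{K/4}\le e^{-K/9}$.

The same argument applies to $B_2$. Hence, with probability at most $4e^{-K/9}$, the event $\mathcal B_R$ holds and the given trajectory is bad. Now use Fubini's theorem, Markov's inequality and a sum over initial states. On $\mathcal B_R$, outside an event of probability $8ne^{-K/9}$, we obtain
\begin{equation}\label{eq:bad}
\mathbf P(\text{the trajectory is bad})\le1/2\quad\text{from every initial state.}
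\end{equation}

Fix data and coins for which $\mathcal B_R$ and \eqref{eq:bad} hold, and let $d^i:=v^*-V^i$. Then $0\le d^i\le2R\one$. Since $v^*=Gv^*-\tilde b$ on $U$, we have $d^i\le Gd^i+\mu\one$ on $U$. Also $d^2\ge d^1+\sigma$ on $B_1$, and $d^1\ge d^2+\sigma$ on $B_2$. Attach a label to the chain, initially $1$, which is set to $2$ at each visit to $B_1$ and to $1$ at each visit to $B_2$. Let $i(t)$ be the label at time $t$ and $s_t$ the number of changes up to time $t$. Each change passes to a function that is larger by at least $\sigma$ at the current state. Therefore
\[
d^{i(t)}(X_t)+\mu t-\sigma s_t,
\]
stopped at $\xi$, is a submartingale with nonnegative initial value. Consequently $\sigma\mathbf Es_\xi\le2R+\mu/\gamma=10R$.

By \eqref{eq:bad}, each round, given the past, has probability at least $1/2$ of either remaining incomplete or containing a change of label. At most one round remains incomplete. The expected number of rounds is thus at most $2(1+10R/\sigma)\le22R/\sigma$.
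\end{proof}

Symmetry enters only through the next lemma, which says that a reversible chain needs about $m^2$ rounds to visit $m$ disjoint sets in a prescribed order. Square-root gains of this kind are familiar from Chebyshev acceleration, and we recall a related bound for an active set method in \cite{CWY}. No result from there is used.

\begin{lemma}\label{l:trav}
Let $Q$ be symmetric, and suppose that the expected number of rounds is at most $M$ from every initial state. Start $\hat X$ at $j\in S_\mu$. Let $0=\tau_0<\dots<\tau_m$ be stopping times, possibly infinite, at which the chain, if alive, lies in fixed pairwise disjoint subsets of $S_\mu$. If $\mathbf P(\tau_m<\xi)\ge\gamma$, then
\[
m\le K\sqrt M\,\ln(n^2/\gamma^3).
\]
\end{lemma}
\begin{proof}
For $l\in S_\mu$, let $\lambda_l\ge1$ be the expected number of visits to $l$ in the first round of the chain started at $l$. A round ends no later than a fresh round started at its first visit to $l$ would end. So its expected number of visits to $l$ is at most $\lambda_l$ times the probability that it visits $l$.

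Let $\Delta$ be the diagonal matrix with entries $1/\lambda_l$ on $S_\mu$ and $0$ on $U\setminus S_\mu$, and put $\hat Q:=\I-\hat G$. The entries of $\hat Q^{-1}$ are expected numbers of visits, and a round contains at most $K$ distinct states of $S_\mu$. Hence $\hat Q^{-1}\Delta\one\le KM\one$, and the spectral radius of $\hat Q^{-1}\Delta$ is at most $KM$. As $\hat Q$ is symmetric positive definite,
\begin{equation}\label{eq:spec}
\langle\phi,\Delta\phi\rangle\le KM\langle\phi,\hat Q\phi\rangle\qquad\text{for all }\phi .
\end{equation}

Set $\tau_i=\infty$ for $i>m$, and define
\[
\nu_i(l):=\mathbf P(\tau_i<\xi,\ X_{\tau_i}=l),\qquad \phi_i:=\hat Q^{-1}\nu_i,\qquad \mathcal E_i:=\langle\nu_i,\phi_i\rangle .
\]
By symmetry, $\phi_i(l)$ is the expected number of visits of $\hat X$ to $l$ from time $\tau_i$ on. In particular $\phi_i$ is nonincreasing in $i$, and
\begin{equation}\label{eq:cross}
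\mathcal E_i\ge\langle\nu_i,\phi_s\rangle=\langle\nu_s,\phi_i\rangle\ge\mathcal E_s,\qquad s\ge i .
\end{equation}
A fresh round started at $\tau_s$ is over before $\tau_{s+K}$. Thus $\phi_s(l)-\phi_{s+K}(l)\ge\lambda_l\nu_s(l)$, and \eqref{eq:cross} gives
\[
\sum_{l\in S_\mu}\lambda_l\nu_s(l)^2\le\mathcal E_s-\mathcal E_{s+K}.
\]
The $\nu_s$ have disjoint supports, so $\bar\nu:=\sum_{s\ge i}\nu_s$ satisfies $\sum_l\lambda_l\bar\nu(l)^2\le K\mathcal E_i$. By \eqref{eq:cross}, the Cauchy--Schwarz inequality and \eqref{eq:spec},
\[
\Theta_i:=\sum_{s\ge i}\mathcal E_s\le\langle\bar\nu,\phi_i\rangle\le\sqrt{K\mathcal E_i}\,\sqrt{\langle\phi_i,\Delta\phi_i\rangle}\le K\sqrt M\,\mathcal E_i=K\sqrt M\,(\Theta_i-\Theta_{i+1}).
\]
Hence $\Theta_m\le\Theta_0\exp(-m/(K\sqrt M))$. To finish, note that $\Theta_0\le(m+1)\mathcal E_0\le n/\gamma$, while $\Theta_m=\mathcal E_m\ge\|\nu_m\|_2^2\ge\gamma^2/n$.
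\end{proof}

\begin{theorem}\label{th:sym}
For every symmetric dominant $M$-matrix $Q$, every $\tilde b$ and every $\sigma$-regular $g$,
\[
\mathbb P\Big(\mathcal B_R\ \text{ and }\ N^*>C\sqrt{R/\sigma}\;L^3\Big)\le\eta,\qquad\text{where }L:=\ln\frac{n\kappa R}{\sigma\eta}.
\]
\end{theorem}
\begin{proof}
Let $\mu_p:=2^{1-p}R$, and let $p_*\le CL$ be the first index with $\kappa\mu_{p_*}\le\sigma\eta/(2n)$. Take $K:=\lceil9\ln(16np_*/\eta)\rceil\le CL$. On $\mathcal B_R$, outside an event of probability $\eta$, the conclusion of Lemma~\ref{l:ind}(ii) holds, and so does that of Lemma~\ref{l:rounds} for $\mu_0,\dots,\mu_{p_*-1}$. Fix such data and any starting point.

The vector $d_\mu:=v^*-V(g,\mu)$ satisfies $0\le d_\mu\le a\le2R\one$ and $d_\mu\le Gd_\mu+\mu\one$. On $U\setminus S_\mu$ we have $d_\mu=Gd_\mu+\mu\one$ and $d_\mu<a$; elsewhere $d_\mu=a$. It follows that $S_{\mu_0}=U$. Also $d_\mu\le\mu Q^{-1}\one\le\mu\kappa\one$, so $S_{\mu_{p_*}}=\emptyset$ by Lemma~\ref{l:ind}(ii). It therefore suffices to prove, for $\mu=\mu_p$ with $p<p_*$ and for $k\ge1$, that
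\begin{equation}\label{eq:phase}
U\setminus A_k\subseteq S_\mu\ \Longrightarrow\ U\setminus A_{k+m}\subseteq S_{\mu/2}\qquad\text{whenever } m>K\sqrt{22R/\sigma}\,\ln(n^2/\gamma^3).
\end{equation}
Indeed, $\ln(1/\gamma)\le CL$, so each of the $p_*$ implications costs at most $C\sqrt{R/\sigma}\,L^2$ steps.

Assume that $U\setminus A_k\subseteq S_\mu$ and that some $j\in U\setminus A_{k+m}$ is not in $S_{\mu/2}$. Apply Lemma~\ref{l:sub}, and let $\tau\ge1$ be the exit time of $X$ from $U\setminus S_{\mu/2}$. Optional stopping gives
\[
\mathbf Ea(X_\tau)+\frac\mu2\mathbf E\tau=d_{\mu/2}(j)\le a_j\le\mathbf EY_{\min\{\tau,\tau_m\}}\le\mathbf Ea(X_\tau)+2R\,\mathbf P(\tau_m<\tau).
\]
Thus $\mathbf P(\tau_m<\tau)\ge2\gamma\mathbf E\tau$. The independent killing acts by time $\tau$ with probability at most $\gamma\mathbf E\tau$. Hence $\mathbf P(\tau_m<\xi)\ge\gamma\mathbf E\tau\ge\gamma$. The touches occur in disjoint subsets of $U\setminus A_k\subseteq S_\mu$, so Lemma~\ref{l:trav} applies with $M=22R/\sigma$. This proves \eqref{eq:phase}.
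\end{proof}

\begin{corollary}\label{cor}
Let $Q$ be a dominant $M$-matrix, let the unperturbed solution satisfy $\|V(0,0)\|_\infty\le1$, and let $0<\sigma\le1$. If the $g_j$ are independent and centered, then
\[
\mathbb EN^*\le
\begin{cases}
C\,(\ln n+1/\sigma)&\text{for Laplace noise of scale }\sigma,\\
C\,(\ln n+\sqrt{\ln n}/\sigma)&\text{for Gaussian noise of variance }\sigma^2 .
\end{cases}
\]
If $Q$ is symmetric, then in both cases $\mathbb EN^*\le C\sigma^{-1/2}\ln^{7/2}(n\kappa/\sigma)$ as well.
\end{corollary}
\begin{proof}
Since $N^*\le n+1$, events of probability $O(1/n)$ contribute $O(1)$. Take $\eta=1/n$. In the Laplace case let $R=1+2\sigma\ln n$. By \eqref{eq:lip}, $\mathcal B_R$ fails with probability at most $1/n$, and Theorems~\ref{th:main} and~\ref{th:sym} give the bounds.

In the Gaussian case let $R=1+2\sigma\sqrt{\ln n}$, so that $\mathcal B_R$ fails with probability at most $2/n$. Put $\beta=\sqrt{2\ln n}$. For $t>\beta\sigma$, replace the logarithm of the Gaussian density by its tangent at $\beta\sigma$. The new function dominates the density and has integral at most $1+1/n$. Once normalized, it defines a $(\sigma/\beta)$-regular law. The Gaussian probability of any event is at most $(1+1/n)^n\le e$ times its probability under this law. Apply the two theorems with $\sigma/\beta$ in place of $\sigma$.
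\end{proof}

\begin{remark}
Let $T$ be a dominant $M$-matrix. In the variable $x+g$, the system $(x+g)^++Tx=b$ is \eqref{eq:pw} with right side $b+Tg$. In Proposition~\ref{pr:form} we have $BT=Q$, so this right side corresponds to $Bb+Qg$. The results of this section therefore cover a random displacement of the kinks of \eqref{eq:pw}. In the free-surface models of \cite{BC}, this is a perturbation of the bottom depth.
\end{remark}

\section{Lower bounds}\label{sec:lower}
We now show that the dependence on $n$ and $\sigma$ is of the right order. Here $x^0=0$, so $A_0=\emptyset$. A \emph{record} of a sequence is a term larger than all earlier ones.

\begin{example}\label{ex:path}
Let $G_{j,j-1}=1$ for $j\ge2$, all other entries of $G$ being zero. Put $h_0=0$ and $h_j=g_j+\tilde b_1+\dots+\tilde b_j$. Forward substitution gives
\[
x_j^{k+1}=h_{j'}-h_j,\qquad x_j^*=\max_{0\le i<j}h_i-h_j,
\]
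where $j'$ is the largest index in $\{0,\dots,j-1\}\setminus A_k$. Fix $p\ge0$, and let $i<j$ be positions of records of $h_{p+1},\dots,h_n$. If $i\notin A_k$, then $i\le j'<j$, so $j\notin A_{k+1}$. Records below $h_p$ have their positions in $U$. Therefore
\begin{equation}\label{eq:rec}
N(0)\ge\#\{\text{records of }h_{p+1},\dots,h_n\text{ that are smaller than }h_p\}.
\end{equation}
If $g=0$ and $x^*>0$ is drawn as in Theorem~\ref{th:planted}, then $h_j=-x_j^*$. Taking $p=0$ gives $\mathbb EN(0)\ge\sum_{i\le n}1/i\ge\ln n$. So the order $\ln n$ in that theorem is attained.
\end{example}

\begin{theorem}\label{th:lower}
For all $n\ge2$ and $0<\sigma\le1$, there are a symmetric dominant $M$-matrix $Q$ and a vector $\tilde b$ with $\|V(0,0)\|_\infty\le1$ such that, for Laplace noise of scale $\sigma$,
\[
\mathbb EN(0)\ge C^{-1}\big(\ln n+\min\{n,1/\sigma\}\big).
\]
\end{theorem}
\begin{proof}
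Consider first the matrix of Example~\ref{ex:path}. For $\tilde b=0$, let $p$ be the position of the largest $g_j$. It is uniformly distributed and, given $p$, the later terms are in uniformly random order. By \eqref{eq:rec},
\[
\mathbb EN(0)\ge\frac1n\sum_{p=1}^n\sum_{i=1}^{n-p}\frac1i=\sum_{i=2}^n\frac1i\ge\frac12\ln n .
\]
Next let $\tilde b_1=4\sigma-1$ and $\tilde b_j=4\sigma$ for $j\ge2$. Then $V(0,0)_j=(1-4\sigma j)^+<1$ and $h_j=g_j+4\sigma j-1$. The term $h_j$ fails to be a record of $h_1,\dots,h_n$ with probability at most $\sum_{s\ge1}e^{-2s}<1/4$. If $4\sigma j\le1$, it is negative with probability at least $1/2$. With $p=0$, \eqref{eq:rec} gives $\mathbb EN(0)\ge\frac14\min\{n,\lfloor1/(4\sigma)\rfloor\}$. One of these two choices of $\tilde b$ yields the stated order.

To obtain symmetry, take instead $G_{j,j-1}=1-\varepsilon$ and $G_{j,j+1}=\varepsilon$. For $\varepsilon=0$, almost surely no iterate $x^k$, $k\ge1$, has a zero component. So $N(0)$ is unchanged for all sufficiently small $\varepsilon$, and by bounded convergence $\mathbb EN(0)$ is continuous at $\varepsilon=0$. So is $V(0,0)$. Finally, multiply row $j$ of $Q$ and of $\tilde b$ by $(\varepsilon/(1-\varepsilon))^j$. This makes $Q$ symmetric and, by \eqref{eq:scale}, changes neither $N(0)$ nor the solution of \eqref{eq:lcp}.
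\end{proof}

Theorem~\ref{th:lower} also shows that $\kappa$ cannot be removed from Theorem~\ref{th:sym}. The last example shows that the exponent $1/2$ there cannot be lowered.

\begin{example}
Let $Q$ be tridiagonal, with $2$ on the diagonal and $-1$ next to it, so that $\kappa=O(n^2)$. Put $\beta=4\sigma\ln(2n)$, $v_j=\beta(n+1-j)^2/2$ and $\tilde b=-Qv$. Then $\tilde b_j=\beta$ for $j\ge2$. For Laplace noise, $\|g\|_\infty\le\beta/4$ with probability at least $1/2$. On this event $v^*=v$, $U=\{1,\dots,n\}$, and $\mathcal B_R$ holds with $R=\beta n^2/2$.

If $j\ge2$ and none of $j-1,j,j+1$ lies in $A_k$, then $x_j^{k+1}=-(\tilde b+Qg)_j\le0$. By induction $A_k\subseteq\{1,\dots,k\}$, and so
\[
N(0)\ge n=\sqrt{\frac{R}{2\sigma\ln(2n)}} .
\]
\end{example}

\section{Conclusions}\label{sec:con}
The experiments in \cite{BBFN} suggested few steps, weak dependence on the dimension, and insensitivity to the starting point. For dominant $M$-matrices with randomly perturbed bounds, all three properties hold for every matrix, and the smoothed complexity under Laplace noise is determined up to a constant factor. Other $M$-matrices, and hence all sign-definite systems, are covered once the noise is scaled according to \eqref{eq:scale}.

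The test matrices of \cite{BBFN} are in general not $M$-matrices. Theorem~\ref{th:planted} shares their way of drawing the solution, but does not cover those matrices. We have not treated independent perturbations of $\tilde b$ itself or two-sided bounds, and we do not know the right power of the logarithm in Theorem~\ref{th:sym}.

\begin{thebibliography}{99}
\bibitem{ABH} N. F. Armijo, Y. Bello-Cruz and G. Haeser, On the convergence of iterative schemes for solving a piecewise linear system of equations, \emph{Linear Algebra Appl.} 665 (2023).
\bibitem{ACL} A. Asadi, K. Chatterjee and R. Luo, Algorithms with smoothed polynomial-time complexity for deterministic discounted-sum and mean-payoff games, arXiv:2610.14150.
\bibitem{BBFN} J. G. Barrios, J. Y. Bello Cruz, O. P. Ferreira and S. Z. N\'emeth, A semi-smooth Newton method for a special piecewise linear system with application to positively constrained convex quadratic programming, arXiv:1508.01582.
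\bibitem{BMZ} O. Bokanowski, S. Maroso and H. Zidani, Some convergence results for Howard's algorithm, \emph{SIAM J. Numer. Anal.} 47 (2009), 3001--3026.
\bibitem{BC} L. Brugnano and V. Casulli, Iterative solution of piecewise linear systems, \emph{SIAM J. Sci. Comput.} 30 (2008), 463--472.
\bibitem{Ch} R. Chandrasekaran, A special case of the complementary pivot problem, \emph{Opsearch} 7 (1970), 263--268.
\bibitem{CPW} L. Chen, R. Peng and D. Wang, 2-norm flow diffusion in near-linear time, \emph{Proc. FOCS} 2021.
\bibitem{CY} M. Christ and M. Yannakakis, The smoothed complexity of policy iteration for Markov decision processes, arXiv:2212.00083.
\bibitem{CWY} Cui, Wei and Yang, Accelerating the local push primitive for PageRank computation, preprint, 2026 (cited from memory).
\bibitem{DH} D. Dadush and S. Huiberts, A friendly smoothed analysis of the simplex method, \emph{Proc. STOC} 2018.
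\bibitem{DM} V. Damerow, B. Manthey, F. Meyer auf der Heide, H. R\"acke, C. Scheideler, C. Sohler and T. Tantau, Smoothed analysis of left-to-right maxima with applications, \emph{ACM Trans. Algorithms} 8 (2012).
\bibitem{FN} M. Fischer and A. Noever, Tight analysis of parallel randomized greedy MIS, \emph{Proc. SODA} 2018.
\bibitem{HIK} M. Hinterm\"uller, K. Ito and K. Kunisch, The primal-dual active set strategy as a semismooth Newton method, \emph{SIAM J. Optim.} 13 (2003), 865--888.
\bibitem{LS} B. Loff and M. Skomra, Smoothed analysis of policy iteration and value iteration for deterministic discounted and mean-payoff games played on any graph, arXiv:2610.22149.
\bibitem{PH} I. P. A. Papadopoulos and M. Hinterm\"uller, Mesh-dependent iteration count growth in primal-dual active set strategies, arXiv:2607.26622.
\bibitem{RW} C. Reisinger and J. H. Witte, On the use of policy iteration as an easy way of pricing American options, arXiv:1012.4976.
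\bibitem{ST} D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, \emph{J. ACM} 51 (2004), 385--463.
\bibitem{V} A. Vladu, Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices, arXiv:2504.20619.
\end{thebibliography}

\end{document}
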